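# Tight Bounds on Orientation Rules for Relational Causal Models under Path Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Four orientation rules, each involving at most four variables, find every compelled edge of a causal Bayesian network. Lee and Honavar (2016b) extended these rules to acyclic Relational Causal Models (RCMs) under path semantics and left open whether the extension is complete. We show that it is not, and that no sound rules on at most four attribute classes can repair it. The bound is tight. Given the pattern and all attribute class level non-colliders, an explicit finite set of rules on at most five attribute classes is complete, even when further correct orientations are supplied as background knowledge. For every entity-relationship diagram, with attributes allowed on all item classes, we also determine the hop lengths at which the original rules and the four-class rules stop being sufficient. The proofs rest on a characterization of shielded non-colliders by periodic lines in a tree.

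## 1 INTRODUCTION

Constraint-based causal discovery ends with a purely combinatorial step. Once independence tests have revealed the adjacencies and the unshielded colliders, one must find the edges whose direction is shared by all Markov equivalent models. For causal Bayesian networks, Meek (1995) proved that four rules accomplish this, also in the presence of background knowledge. Every inferred direction thus has an explanation in steps that mention at most four variables. Such a theorem cannot be taken for granted in richer models. With latent variables, complete rules exist for observational data (Zhang, 2008), but the problem with background knowledge is NP-hard (Wang and Zhou, 2026).

Relational Causal Models describe causal influence among the attributes of interconnected entities. Maier et al. (2013) adapted Meek's rules to abstract ground graphs under bridge burning semantics and added relational bivariate orientation. Lee and Honavar (2015) showed that abstract ground graphs can miss independence relations, and then proposed a more efficient learning algorithm (Lee and Honavar, 2016a). The work closest to ours is Lee and Honavar (2016b), which introduced path semantics, characterized Markov equivalence, and gave the complete learning algorithm RpCD, later adapted to imperfect tests (Lee and Honavar, 2019). In this setting a non-collider can be *shielded* at the attribute class level. They supplied three additional rules for such non-colliders, one of which ranges over cycles of every length. Lacking a characterization of the non-colliders that can occur, they left the completeness of their rules open, and RpCD finishes with a global extensibility search instead.

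We resolve this question and determine how large the rules have to be. The answer depends on the hop threshold $h$ and on the length $g$ of a shortest cycle of the entity-relationship diagram along which every cardinality is *one*. Attributes may belong to entity or relationship classes.

| Hop threshold | Rules of Lee and Honavar (2016b) | Number of attribute classes per rule |
|---|---|---|
| $h<g$ | complete, even without the cycle rule | four suffice |
| $h=g$ | incomplete | four suffice |
| $h>g$ | incomplete | five are necessary and sufficient |

Our contributions are: (i) a characterization of the shielded triples that can constrain undirected edges (Theorem 8 and Lemma 12); (ii) examples, among them an RCM with five attribute classes that defeats all sound rules on four classes together with the cycle rules of all lengths (Theorem 11); and (iii) matching completeness theorems for acyclic RCMs under path semantics, which allow any correct orientations as background knowledge (Theorems 18 and 19).

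## 2 PRELIMINARIES

We work in the setting of Lee and Honavar (2016b). In particular, there are no role indicators and no latent attributes.

**Relational Domain** A schema consists of entity classes, relationship classes, attribute classes and cardinalities. Entity and relationship classes are *item classes*, and each attribute class belongs to one item class. The *diagram* $\Delta$ is the bipartite graph that joins each relationship class $R$ to its participating entity classes $E$, with the edge labeled by $card(R,E)\in\{one,many\}$. We call an edge *tight* if its label is *one*. Let $\Delta_1$ be the spanning subgraph of tight edges, and let $g$ be its girth. Then $g\ge4$, with $g=\infty$ if $\Delta_1$ is a forest.

A *skeleton* is a finite bipartite graph of items. A relationship item is adjacent to exactly one entity of each participating class. An entity of class $E$ is adjacent to at most one item of class $R$ if $card(R,E)=one$. Hence

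$$\text{across a tight edge of }\Delta\text{, in either direction, an item has at most one neighbor.}\tag{1}$$

When constructing skeletons, we allow a relationship item to lack some participants. These can be added as new leaves, which creates no path between the old items.

A *relational path* is a walk in $\Delta$ that contains no $E,R,E$, and contains $R,E,R$ only if $card(R,E)=many$. Its *hop length* is its number of edges. It is *tight* if all its edges are. The tight paths are therefore the non-backtracking walks of $\Delta_1$, including those of length zero. A walk of items *reads* the sequence of their classes.

### 2.1 RELATIONAL CAUSAL MODEL

An RCM $\mathcal M$ is a finite set of dependencies, each consisting of a cause attribute class, an effect attribute class, and a relational path between their item classes. The *class dependency graph* has an edge $X\to Y$ if some dependency has cause $X$ and effect $Y$. It is required to be acyclic. Let $\mathbf D(X,Y)$ be the set of paths of the dependencies between $X$ and $Y$, written from $X$ to $Y$ regardless of causal direction.

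The *ground graph* on a skeleton has a vertex $i.X$ for every item $i$ and attribute class $X$ of its class. Under *path semantics*, $i.X$ and $j.Y$ are adjacent if some path of distinct items from $i$ to $j$ reads a member of $\mathbf D(X,Y)$. The edge is directed from cause to effect.

We call a triple $(X,Y,Z)$ of attribute classes *open* if some ground graph has an unshielded triple $(i.X,j.Y,k.Z)$, that is, a path on three vertices whose ends are non-adjacent. These are the attribute class triples of the canonical unshielded triples of Lee and Honavar. We identify a triple with its reverse. Openness depends only on the undirected dependencies among $X$, $Y$ and $Z$. A triple is a *collider* if $X\to Y\leftarrow Z$ in the class dependency graph. Let $\mathfrak N$ be the set of open triples of three distinct classes that are not colliders.

Two RCMs are Markov equivalent if they entail the same relational d-separations. We use the following result.

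**Theorem 1** (Lee and Honavar, 2016b, Theorem 3 and Lemma 5, with Verma and Pearl, 1990)**.** *Two RCMs on one schema are Markov equivalent under path semantics if and only if they have the same dependencies up to direction and the same open triples are colliders in both.*

### 2.2 COMPELLED EDGES

Let $\mathcal H_0$ be the class dependency graph with all directions erased, except on the edges of open colliders and on the edges $XY$ for which $(X,Y,X)$ is open. This is the pattern after relational bivariate orientation. A *state* $\mathcal H$ is obtained from $\mathcal H_0$ by directing any further edges as in $\mathcal M$. These may come from earlier inferences or from background knowledge. From now on, $X\to Y$ denotes an arrow of the current state and $X-Y$ an undirected edge.

A linear order of the attribute classes is *admissible* if all arrows point forward and no member of $\mathfrak N$ has its middle after both its ends. By Theorem 1, directing the dependencies along admissible orders produces exactly the RCMs that are equivalent to $\mathcal M$ and agree with $\mathcal H$. An edge is *compelled* if all admissible orders direct it alike.

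We fix a topological order of the class dependency graph of $\mathcal M$ and call it the *reference order*. It is admissible in every state. The words "last" and "precedes" refer to it unless another order is named.

## 3 ORIENTATION RULES

A *chain* is a sequence of attribute classes in which any three consecutive terms form a member of $\mathfrak N$. Each rule below turns an undirected edge $Y-Z$ into $Y\to Z$. Different letters denote different classes.

| Rule | Premise |
|---|---|
| R1 | $(X,Y,Z)\in\mathfrak N$ and $X\to Y$ |
| R2 | $Y\to X\to Z$ |
| R3 | $(X,Y,X')\in\mathfrak N$, $X$ and $X'$ are non-adjacent, and $X\to Z\leftarrow X'$ |
| R4 | $(X,Y,Z)\in\mathfrak N$, $X$ and $Z$ are non-adjacent, $X\to W\to Z$, and $W$ is adjacent to $Y$ |
| R5 | $(X,Y,Z)\in\mathfrak N$ and $X\to Z$ |
| C$_k$, $k\ge3$ | $Z,Y,V_2,\dots,V_{k-1},Z$ is a chain |
| N1 | $(X,Y,X')\in\mathfrak N$ and $X\to Z\leftarrow X'$ |
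| N2 | $W,X,Y,Z$ is a chain and $W\to Z$ |
| N3 | $(W,X,W')\in\mathfrak N$, $(X,Y,Z)\in\mathfrak N$, and $W\to Z\leftarrow W'$ |

R1–R5 and the cycle rules C$_k$ are the rules of Lee and Honavar (2016b, Section 4.2), which include Meek's. Meek's versions of R3 and R4 require the edges of the non-collider to be undirected. If one of them is directed, R1 and R2 give the same conclusion. We add N1–N3. Of these, N1 is simply R3 without its non-adjacency condition, and we claim no novelty for its form.

A rule is *sound* if, in every state of every RCM, it produces only compelled directions. A state is *closed* under a set of rules if none of them applies. A set of sound rules is *complete* for a family of RCMs if no closed state of a member of the family has an undirected compelled edge.

The next notion describes where the sink elimination of Dor and Tarsi (1992), as generalized by Lee and Honavar (2016b), gets stuck.

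**Definition 2** (Trap)**.** A class $V$ is *held* in a set $S$ if $V\to V'$ for some $V'\in S$, or $(X,V,X')\in\mathfrak N$ for some $X,X'\in S$. The set $S$ is a *trap* with *exit* $Z\in S$ if every member other than $Z$ is held in $S$.

**Proposition 3.** *In any admissible order, the last member of a set is not held in that set. Hence the exit of a trap is its last member, and all the rules above are sound.*

*Proof.* A class held in $S$ precedes its child, or one end of its non-collider, in any admissible order. The classes named in each premise form a trap with exit $Z$. □

**Definition 4** (Local Rule)**.** A rule is *$k$-local* if each application depends only on the diagram and on a set of at most $k$ attribute classes that contains the edge being directed. It may inspect the undirected dependencies, the arrows, and the members of $\mathfrak N$ within that set.

Restricting an RCM and a state to a set of attribute classes gives another RCM and a state of it. So a sound local rule can direct an edge only if the edge is compelled in the restriction that the rule inspects. Rule C$_k$ is $k$-local, N3 is 5-local, and the other rules are 4-local.

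If $\mathfrak N$ could be an arbitrary set of triples, no bound on locality would hold. Take a complete undirected graph on $Z,V_1,\dots,V_n$ with the non-colliders $(Z,V_i,V_{i+1})$, indices modulo $n$. The whole set is a trap with exit $Z$, but no proper restriction has a compelled edge. A completeness proof must therefore use the way in which RCMs generate non-colliders.

## 4 NON-COLLIDERS OF AN RCM UNDER PATH SEMANTICS

### 4.1 RIGID EDGES

An edge $XY$ is *rigid* if $\mathbf D(X,Y)$ consists of a single tight path, which we denote by $P_{XY}$. Tight paths are multiplied by concatenating them and cancelling backtracks. This product is associative, and reversal gives inverses. A triangle $X,Y,Z$ is *flat* if its edges are rigid and $P_{XY}P_{YZ}=P_{XZ}$. This condition is symmetric in the three classes.

Given two relational paths that start at the same class, realize each by new items and identify the two realizations along the longest common prefix. We call the resulting tree their *fork*. Two neighbors of an item that have the same class lie on one of the two paths, so the fork obeys the constraints on skeletons.

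**Lemma 5.** *Every edge that is not rigid is directed in $\mathcal H_0$.*

*Proof.* Suppose $\mathbf D(X,Y)$ contains two paths. Their fork has a root $i$ and distinct ends $j,j'$. The triple $(j.Y,i.X,j'.Y)$ is unshielded because no dependency joins $Y$ to itself.

Otherwise the only path in $\mathbf D(X,Y)$ uses an edge that is not tight. After exchanging $X$ and $Y$ if necessary, it crosses that edge from the entity class to the relationship class. Realize the path, and attach a second copy of its remainder at that entity. Again $(Y,X,Y)$ is open. □

**Lemma 6.** *Let $XY$ and $YZ$ be edges with $X\ne Z$.*

*(a) If $X$ and $Z$ are non-adjacent, then $(X,Y,Z)$ is open.*

*(b) If $XZ$ and $YZ$ are rigid edges and $(X,Y,Z)$ is not open, then $XY$ is rigid and the triangle is flat.*

*Proof.* For $P\in\mathbf D(X,Y)$ and $Q\in\mathbf D(Y,Z)$, take the fork of the reverse of $P$ and $Q$, with root $j$ and ends $i,k$. This proves (a), which is also in Lee and Honavar (2016b, Proposition 6 and Corollary 7). In (b), $i.X$ and $k.Z$ must be adjacent, so the unique path from $i$ to $k$ reads $P_{XZ}$. The path from $i$ to $j$ then reads $P_{XZ}P_{ZY}$. So every $P\in\mathbf D(X,Y)$ equals this tight path. □

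### 4.2 FLAT CLIQUES

Even a flat triangle can carry an open triple. Suppose that *Leads* and *Audits* are one-to-one relationships between employees and projects. Let $X$ of an employee be adjacent to $Y$ of the project she leads, and let both be adjacent to $Z$ of that project's auditor. If she audits her own project, the walk from her to the auditor repeats an item. The edge between $X$ and $Z$ then disappears from the ground graph. We now describe this phenomenon in general.

A clique of attribute classes is *flat* if its edges are rigid and its triangles are flat. Let $\mathbb T$ be the universal covering tree of the component of $\Delta_1$ that contains its item classes. Each vertex of $\mathbb T$ has an item class, and it has exactly one neighbor of each class adjacent to its own in $\Delta_1$. Covering trees and their translations are standard tools (Serre, 1980; Stallings, 1983).

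Place one member $X$ of the clique at a vertex of its item class. Place each other member $Y$ at the end of the path from there that reads $P_{XY}$. By flatness, the tree path $[Y,Z]$ between any two members reads $P_{YZ}$. Several members may share a position. The *median* of three positions is the vertex common to the three paths between them.

**Definition 7** (Axis and Witness)**.** An *axis* $(A,\ell)$ is a two-way infinite path $A$ in $\mathbb T$ with a period $\ell>0$ of its class sequence. Number the vertices of $A$ consecutively, in either direction. The *coordinate* of an attribute class is the number of the vertex of $A$ nearest to it, and is denoted by the corresponding lower-case letter. The numbered axis *witnesses* $(X,Y,Z)$ if

$$x\;\le\; z-\ell\;<\;y\;<\;x+\ell\;\le\; z.\tag{2}$$

Every axis has $\ell\ge g$. The path $[X,Z]$ has exactly $|x-z|$ edges on $A$. If $x<y<z$, the vertex numbered $y$ is the median of $X$, $Y$ and $Z$.

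**Theorem 8.** *A triple of distinct members of a flat clique is open if and only if some axis witnesses it.*

*Proof.* (If part) The shift of $A$ by $\ell$ extends to a class-preserving automorphism $\gamma$ of $\mathbb T$. The quotient by $\gamma$ is a cycle of length $\ell$ with trees attached, and no vertex in it has two neighbors of one class. Distinct vertices that are identified have coordinates differing by a nonzero multiple of $\ell$. Thus a path of $\mathbb T$ maps injectively if and only if it has fewer than $\ell$ edges on $A$.

Take the image of $[X,Y]\cup[Y,Z]$ as a skeleton, and let $i,j,k$ be the images of the three positions. By (2), $j.Y$ is adjacent to $i.X$ and to $k.Z$. By (1), the only walk from $i$ that reads $P_{XZ}$ is the image of $[X,Z]$, which repeats an item. So $i.X$ and $k.Z$ are non-adjacent.

(Only if part) Let $(i.X,j.Y,k.Z)$ be unshielded in the ground graph on a skeleton $\sigma$, and let $m$ be the median of $X,Y,Z$. The two adjacencies give class-preserving embeddings of $[X,Y]$ and $[Y,Z]$ into $\sigma$. They agree on $[Y,m]$ by (1), so they combine into one map $f$. Since the triple is unshielded, $f$ is not injective on $[X,Z]$.

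Choose distinct $u,v\in[X,Z]$ with $f(u)=f(v)$ at the smallest possible distance $\ell$. As $f$ is injective on $[X,m]$ and on $[m,Z]$, the vertex $m$ lies strictly between them. We have $\ell\ge g\ge4$. By minimality, the neighbors of $u$ and of $v$ inside $[u,v]$ have different images, so by (1) they have different classes. Repeating the class sequence of $[u,v]$ therefore gives a non-backtracking walk, which lifts to an axis $(A,\ell)$ containing $[u,v]$.

With the suitable numbering, $x<y<z$ and $z-x\ge\ell$. By (1), $f$ agrees on $A\cap[X,Z]$ with the $\ell$-periodic extension of its restriction to $[u,v]$. Injectivity on $[X,m]$ and $[m,Z]$ now gives $y-x<\ell$ and $z-y<\ell$. □

The next two lemmas show how open triples force other triples to be open. All classes in them belong to one flat clique.

**Lemma 9.** *Let $(A,\ell)$ witness $(X,Y,Z)$, and let $W$ be a fourth class.*

*(i) If $z-\ell<w<x+\ell$, then $(A,\ell)$ witnesses $(X,W,Z)$.*

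*(ii) If $w\le z-\ell$, then $A$, with the same numbering and some multiple of $\ell$, witnesses $(W,Y,Z)$ or $(W,X,Y)$.*

*(iii) If $w\ge x+\ell$, then it likewise witnesses $(X,Y,W)$ or $(Y,Z,W)$.*

*Proof.* Part (i) is the definition, and (iii) is the mirror image of (ii). For (ii), let $p\ge\ell$ be the largest multiple of $\ell$ with $p\le z-w$. If $y<w+p$, then $z-p<y<w+p$, so $(A,p)$ witnesses $(W,Y,Z)$. Otherwise $y-w\ge p$. Moreover, $y-p\le y-\ell<x\le z-\ell<w+p$, where the last step uses the maximality of $p$. So $(A,p)$ witnesses $(W,X,Y)$. □

**Lemma 10.** *Let the median $m$ of $X,Y,Z$ be an interior vertex of $[X,Z]$. Let two axes $(A,\ell)$ and $(A',\ell')$ both contain $m$ and its two neighbors on $[X,Z]$. If $[m,Z]$ has at least $\ell$ edges on $A$ and $[X,m]$ has at least $\ell'$ edges on $A'$, then $(X,Y,Z)$ is open.*

*Proof.* Index the vertices of $[X,Z]$ increasingly toward $Z$, with $m$ at $0$, and let $c_s$ be the class at index $s$. Let $v$ be the largest index with $(c_{v-1},c_v)=(c_{-1},c_0)$. Let $u$ be the smallest index with $(c_u,c_{u+1})=(c_0,c_1)$. The two axes show that $v\ge\ell$ and $u\le-\ell'$.

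We have $c_u=c_v$ and $c_{u+1}=c_1\ne c_{-1}=c_{v-1}$. So the segment from $u$ to $v$ extends to an axis of period $p=v-u$, on which $x\le u$, $y=0$ and $z\ge v$. If $z\ge p$, periodicity gives $(c_{p-1},c_p)=(c_{-1},c_0)$. This contradicts the choice of $v$, because $p>v$. Hence $z<p$, and symmetrically $x>-p$. The new axis satisfies (2). □

## 5 LOWER BOUNDS

Let $\mathfrak M(\Delta,h)$ be the family of RCMs whose schema has diagram $\Delta$ and whose dependencies have hop length at most $h$. Attribute classes may be attached to any item class.

**Line Models** Suppose $g<\infty$, and lift a shortest cycle of $\Delta_1$ to an axis $(A,g)$. Put attribute classes at the vertices numbered $0$, $1$, $g$ and $g+1$, attaching each to the item class of its vertex. Join chosen pairs by the single dependency that reads the segment between them. Direct the dependencies along a chosen order.

All triangles of such a model are flat, and by (1) no triple $(X,Y,X)$ is open. A witness of period $\ell$ shares at least $\ell$ edges with the segment from $0$ to $g+1$. Classes on $A$ recur only at multiples of $g$, so $\ell=g$ and the witness is $A$ itself. By Theorem 8, a triple on a triangle is open exactly when its positions are $(0,1,g)$ or $(1,g,g+1)$, up to reversal. The other open triples are the induced paths on three classes.

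**Theorem 11.** *Let $\Delta$ be a diagram with $g<\infty$.*

*(a) If $h\ge g$, then R1–R5 and all C$_k$ are incomplete for $\mathfrak M(\Delta,h)$, even when N2 and N3 are added.*

*(b) If $h>g$, then no set of sound 4-local rules, together with all C$_k$, is complete for $\mathfrak M(\Delta,h)$.*

*(c) If $h>g$, then the rules of Section 3 are incomplete for $\mathfrak M(\Delta,h)$ once any one of N1, N2, N3 and C$_5$ is removed.*

*Except for the removal of N2, these failures occur starting from $\mathcal H_0$, without background knowledge.*

*Proof.* (a) Put $X$ at $0$, both $Y$ and $Z$ at $1$, and $X'$ at $g$. Join all pairs and use the order $Y,X,X',Z$. The open triples are $(X,Y,X')$ and $(X,Z,X')$. So $\mathfrak N=\{(X,Y,X')\}$, and the only arrows of $\mathcal H_0$ are $X\to Z\leftarrow X'$. By N1, $Y\to Z$ is compelled.

No other rule applies. R1 and R5 need an arrow among $X,Y,X'$. R2 needs two consecutive arrows, and R3 and R4 need a non-adjacent pair. The remaining rules need two members of $\mathfrak N$.

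(b) Put $Y$ and $Z$ at $0$, $W$ at $1$, $X$ at $g$, and $W'$ at $g+1$. Join all pairs except $XZ$ and use the order $Y,W,X,W',Z$. No open triple is a collider, so $\mathcal H_0$ has no arrows, and

$$\mathfrak N=\{(Y,W,X),\ (W,X,W'),\ (X,Y,Z),\ (X,W,Z),\ (X,W',Z)\}.$$

The five classes form a trap with exit $Z$. Hence $Y\to Z$, $W\to Z$ and $W'\to Z$ are compelled. Nothing else is, because the order $W',X,W,Y,Z$ is also admissible. Until $YZ$ is directed, sound rules can therefore produce no arrows other than $W\to Z$ and $W'\to Z$.

Even with both of these arrows, each set of four classes that contains $Y$ and $Z$ has an admissible order with $Z$ before $Y$:

| Omitted class | Admissible order of the restriction |
|---|---|
| $W'$ | $W,Z,Y,X$ |
| $W$ | $W',Z,Y,X$ |
| $X$ | $W,W',Z,Y$ |

So no sound 4-local rule directs $YZ$. A cycle rule would need a chain that begins $Z,Y$ and has at least four terms. Its third term must be $X$, but $\mathfrak N$ has no triple $(Y,X,\cdot)$. Thus $YZ$ is never directed.

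(c) Parts (a) and (b) cover N1 and N3.

For N2, put $Z,Y,X,W$ at $0,1,g,g+1$. Join all pairs, use the order $W,X,Y,Z$, and supply $W\to Z$ as background knowledge. Then $\mathfrak N=\{(W,X,Y),(X,Y,Z)\}$, and N2 shows that $Y\to Z$ is compelled. There is only one arrow, it lies within neither triple, and no chain returns to its first term. So no other rule applies.

For C$_5$, put $W,X,X',W'$ at $0,1,g,g+1$ and join them pairwise. Put $Z$ at $0$ and join it to $W$ and $W'$ only. Use the order $W,X,X',W',Z$. Then $\mathfrak N$ consists of $(W,X,X')$, $(X,X',W')$, and the four induced paths that end at $Z$. The chain $Z,W,X,X',W',Z$ compels $W\to Z$.

Since $\mathcal H_0$ has no arrows, only a cycle rule can apply, and C$_k$ needs a trap of size $k\ge3$. At least two members of such a trap are held. If $X$ and $X'$ are both held, then $W$ and $W'$ both belong to the trap. In every case, therefore, $W$ or $W'$ is a held member. The trap then contains one of $X,X'$, and it contains $Z$, which is never held and so is the exit. This forces all five classes into the trap, so $k=5$. □

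Parts (a) and (b) already apply to the employee and project schema of Section 4.2, at hop lengths four and five. They do not contradict the completeness of RpCD. They show that its final extensibility search does work that its rules cannot do.

## 6 COMPLETENESS

Throughout this section, $\mathcal H$ is a state closed under R1–R5. Open colliders are directed in every state, so the following hold for distinct $X,Y,Z$.

- **(O1)** If $(X,Y,Z)$ is open and $XY$ or $YZ$ is undirected, then $(X,Y,Z)\in\mathfrak N$.
- **(O2)** If $Y-Z$, and $X\to Y$ or $X\to Z$, then $(X,Y,Z)$ is not open. This follows from (O1), R1 and R5.
- **(O3)** If $(X,Y,Z)\in\mathfrak N$ and $XY$ or $YZ$ is directed, then $Y\to X$ or $Y\to Z$. This follows from R1.

### 6.1 THE SHAPE OF A SMALLEST COUNTEREXAMPLE

A *bucket* is a connected component of the undirected edges of $\mathcal H$. The term, and the analogue of part (a) below, come from work on partially directed graphs with background knowledge (Perković, 2020; Guo and Perković, 2022). There may be arrows between members of one bucket.

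**Lemma 12.** *(a) The buckets can be listed so that all arrows between buckets point forward.*

*(b) Within a bucket, every clique is flat and every induced path on three classes belongs to $\mathfrak N$.*

*Proof.* By (O2), Lemma 6(a) and R2,

$$X\to Y-Z\ \text{ implies that }(X,Y,Z)\text{ is not open, and that }X\to Z\text{ or }X-Z.\tag{3}$$

(a) By (3), a class outside a bucket that has a child in it is a parent of the whole bucket. A directed cycle of buckets would therefore give a directed cycle of classes.

(b) Let $B$ be a bucket. Undirected edges are rigid by Lemma 5. Suppose $X\to Y$ is not rigid, $Y\in B$, and $Y-Z$. By (3) and Lemma 6(b), $XZ$ is an edge that is not rigid, so $X\to Z$. Repeating this step makes $X$ a parent of all of $B$, whence $X\notin B$. Thus all edges within $B$ are rigid. By Lemma 6(b), all three triples of a non-flat triangle in $B$ are open, so its last member has arrows from the other two.

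Fix distinct $X,Z\in B$. Call $V\in B$ a *junction* if $X\to V\leftarrow Z$ and $X,V,Z$ is not a flat triangle. A non-flat triangle in $B$, or an induced path outside $\mathfrak N$, gives a junction for some pair. It suffices to show that there are no junctions.

Let $V$ be a junction and let $V-V'$. By (3) and Lemma 6(b), $X,V,V'$ and $Z,V,V'$ are flat triangles. Hence $P_{XV'}P_{V'Z}=P_{XV}P_{VZ}$. So $X,V',Z$ is not a flat triangle, and $(X,V',Z)$ is open.

Suppose this triple is in $\mathfrak N$. If $X$ and $Z$ are non-adjacent, R3 gives $V'\to V$. If they are adjacent, the last member of the triangle $X,V',Z$ is $X$ or $Z$ and is a child of $V'$, so R2 gives $V'\to V$. Both contradict $V-V'$. Therefore the triple is a collider, and $V'$ is a junction. By connectivity every member of $B$ is a junction, including $X$, which is impossible. □

Call a trap *bad* if it lies within one bucket and its exit is joined to another of its members by an undirected edge.

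**Lemma 13.** *If some undirected edge is compelled, then there is a bad trap.*

*Proof.* Let $Y-Z$ lie in the bucket $B$ and be compelled toward $Z$. Starting from $B$, repeatedly delete a member other than $Z$ that is not held in the current set. What remains is a trap $S$ with exit $Z$.

Order $B$ by listing $S$ in the reference order, followed by the deleted classes in reverse order of deletion. Use the reference order in the other buckets, and list the buckets as in Lemma 12(a). All arrows point forward. A member of $\mathfrak N$ with a directed edge is respected by (O3). Any other member lies within a bucket and is respected by construction. So the order is admissible. It must put $Y$ before $Z$, and hence $Y\in S$. □

Let $S$ be a bad trap of minimum size, and let $Z$ be its exit. By minimality and Proposition 3:

- **(M)** In a trap properly contained in $S$, every edge at the exit is directed toward the exit.

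**Lemma 14.** *Let $K$ be the set of members of $S$ adjacent to $Z$, and let $C=S\setminus(K\cup\{Z\})$. Then $C\cup K$ is a clique, and there is no arrow from $C$ to $K$.*

*Proof.* The exit $Z$ is not held in $S$, so $K$ is a clique by Lemma 12(b). We may therefore assume $C\neq\emptyset$.

For $V\in S$, a *$V$-component* is a connected component of the graph left when $V$ and its adjacent classes are deleted from $S$. Let $C'$ be a $V$-component that does not contain $Z$, and let $\partial C'$ be the set of members of $S\setminus C'$ adjacent to some member of $C'$. Then

$$C'\cup\partial C'\cup\{V\}\ \text{ is a trap with exit }V.\tag{4}$$

Indeed, members of $C'$ retain all their adjacent classes in $S$, and each member of $\partial C'$ is the middle of an induced path from $C'$ to $V$. If $V\ne Z$, this trap omits $Z$, since $Z$ is not held. Then (M) gives an arrow to $V$ from every member of $\partial C'$.

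By minimality, $K\cup\{Z\}$ is not a trap with exit $Z$. So some $Y\in K$ is not held in it. Then $Y-Z$, and $Y$ is adjacent to some $Z$-component. The trap (4) of that component is bad, so it equals $S$. Hence $C$ is connected and $K=\partial C$.

Suppose $W\in K$ is non-adjacent to some member of $C$. That member lies in a $W$-component $C'\subseteq C$. As $C$ is connected and contains a class adjacent to $W$, the set $\partial C'$ meets $C$. So there is an arrow from $C$ to $W$.

Any arrow $X\to W$ from $C$ to $K$ gives $W\to Z$ by R1. In particular there is no arrow from $C$ to $Y$, so $Y$ is adjacent to all of $C$. But then any such arrow $X\to W$ gives $Y\to Z$ by R4. Hence there is no arrow from $C$ to $K$, and every member of $K$ is adjacent to all of $C$.

Finally, suppose $V,V'\in C$ are distinct and non-adjacent. Since $V$ is adjacent to all of $K$, the $V$-component of $V'$ omits $Z$. By (4), $V'$ precedes $V$. Symmetrically $V$ precedes $V'$, a contradiction. □

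### 6.2 TRAPS WITHIN A CLIQUE

In this subsection $\mathcal H$ is also closed under C$_3$, C$_4$, N1 and N2. Let $Q$ be a clique within a bucket, placed in $\mathbb T$ as in Section 4.2. Let $T$ be its last member, and let $U=\{V\in Q: V-T\}$. Every member of $Q\setminus(U\cup\{T\})$ has an arrow to $T$. All classes below belong to $Q$.

A non-collider holds its middle by means of two classes. We show that, once $T$ is fixed, it is enough to follow one of them.

**Definition 15** (Leaning)**.** A class $V\in U$ *leans on $Z$ through $X$* if $(X,V,Z)\in\mathfrak N$ has a witness such that either $X=T$, or $t<x$ and $(T,X,V)\in\mathfrak N$. We say that $V$ *points to* $Z$ if $V\to Z$ or $V$ leans on $Z$.

**Lemma 16.** *Let $V\in U$.*

*(a) If $(X,V,Z)\in\mathfrak N$ has a witness with $t\le z-\ell$, then $V$ leans on $Z$.*

*(b) If $V$ is held in $Q$, then $V$ points to some class.*

*(c) If $V$ points to $Z$, then $Z\in U$.*

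*(d) If $V$ leans on $Z$ through $X$, then neither $V\to X$ nor $Z\to V$. If $V\to Z$ also fails, then $XV$ and $VZ$ are both undirected.*

*Proof.* (a) This is immediate if $X=T$. Otherwise apply Lemma 9(ii) to $T$. It gives a witness of $(T,V,Z)$, or one of $(T,X,V)$ with $t<x$. Neither triple can be a collider, because $T$ is last.

(b) If $V$ has a child in $Q$, we are done. Otherwise take $(X,V,Z)\in\mathfrak N$ and a witness of it. If $t\le z-\ell$ or $t\ge x+\ell$, use (a) or its mirror image. In the remaining case $(X,T,Z)$ is open. It is a collider, so N1 gives $V\to T$, a contradiction.

(c) We have $Z\ne T$, since $V\in U$ and a lean has $t<z$. Suppose $Z\to T$. If $V\to Z$, then R2 gives $V\to T$. If $V$ leans on $Z$ through $T$, then R5 gives $V\to T$. If it leans through $X\ne T$, then $Z,V,X,T$ is a chain, so N2 gives $X\to T$ and N1 gives $V\to T$. Each case contradicts $V\in U$.

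(d) An arrow $V\to X$ is impossible if $X=T$. Otherwise it gives $X\to T$ by R1 and then $V\to T$ by R2. By R1, $Z\to V$ would give $V\to X$, and $X\to V$ would give $V\to Z$. □

**Lemma 17.** *The relation "points to" has no cycle in $U$.*

*Proof.* Suppose it has one.

*Step 1: no step of a shortest cycle is an arrow.* The arrows are acyclic. So a shortest cycle that uses an arrow has a step $W\to V$ followed by a step from $V$ to $Z$ that is not an arrow. Let $V$ lean on $Z$ through $X$. By Lemma 16(d), $XV$ and $VZ$ are undirected, and so $W\notin\{X,Z\}$.

By (O2), none of $(W,V,Z)$, $(W,X,V)$, $(W,V,X)$ and $(W,Z,V)$ is open. Only case (i) of Lemma 9 remains, so the witness of the lean also witnesses $(X,W,Z)$. This triple is in $\mathfrak N$, because $W$ precedes $V$, which precedes $X$ or $Z$. Since $t\le x\le z-\ell$, Lemma 16(a) shows that $W$ leans on $Z$. This shortens the cycle, a contradiction.

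*Step 2: two classes lean on each other.* Root $\mathbb T$ at the position of $T$. If $V$ leans on $Z$, then $t<v<z$ on the witness. So the vertex numbered $v$ is the deepest common ancestor of $V$ and $Z$. It is a proper ancestor of $Z$, and the axis passes through its parent and through its child toward $Z$.

Let $m$ be the deepest common ancestor of all members of a shortest cycle. Each member is leaned on by another, so none sits at $m$. The members therefore occupy at least two of the branches below $m$. Choose two steps of the cycle that change branch and whose targets $Z$ and $Z'$ lie in different branches.

Let the first step be a lean of $V$ on $Z$ through $X$. On its witness, $m$ is the nearest vertex to both $V$ and $Z'$. So the same axis witnesses $(X,Z',Z)$. If this triple were a collider, we would have $Z\to Z'$. That arrow and the part of the cycle from $Z'$ to $Z$ would form a cycle that is no longer and contains an arrow, contrary to Step 1. So the triple is in $\mathfrak N$, and $Z'$ leans on $Z$ by Lemma 16(a). Symmetrically, $Z$ leans on $Z'$.

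*Step 3: a cycle rule applies.* Choose notation so that $Z'$ leans on $Z$ through $X$, with witness $(A,\ell)$, and $Z$ leans on $Z'$ through $X'$. By Lemma 16(d), the edges $ZZ'$, $XZ'$ and $X'Z$ are undirected. If $X=X'$, then $X',Z,Z',X'$ is a chain, and C$_3$ gives $Z\to X'$, a contradiction. So assume $X\ne X'$.

Let $p$ be the median of $T,X,m$, and let $p'$ be the median of $T,X',m$. If $X=T$, then $p$ is the root. Otherwise $t<x<z'$, so $p$ is the vertex of $A$ numbered $x$ and is interior to $[T,m]$. The same alternatives hold for $p'$ and its own axis. By symmetry, assume that $p'$ is no deeper than $p$. Then $X\ne T$, since otherwise $X'=T=X$.

The path from $m$ to $X'$ follows $A$ at least as far as $p$. So on $A$ we have $x'\le x\le z-\ell$. By Lemma 9(ii) and (O1), $(X',Z',Z)$ or $(X',X,Z')$ is in $\mathfrak N$. Thus $X',Z,Z',X'$ or $X',Z,Z',X,X'$ is a chain. Now C$_3$ or C$_4$ gives $Z\to X'$, a contradiction. □

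### 6.3 COMPLETE SETS OF RULES

**Theorem 18** (Soundness and Completeness)**.** *The 5-local rules R1–R5, C$_3$–C$_5$ and N1–N3 are sound and complete for acyclic RCMs under path semantics, with any correct orientations as background knowledge.*

*Proof.* Soundness is Proposition 3. Suppose a closed state has an undirected compelled edge. Take $S$, $Z$, $K$ and $C$ as in Lemma 14, and take $Y\in K$ with $Y-Z$.

If $C=\emptyset$, apply Section 6.2 with $Q=S$ and $T=Z$. The set $U$ contains $Y$, and all its members are held in $Q$. Lemma 16(b,c) then gives a cycle, contrary to Lemma 17.

So $C\ne\emptyset$. Apply Section 6.2 with $Q=C\cup K$. Members of $C$ are held in $Q$, so $T\in K$. There is no arrow from $C$ to $K$, so $C\subseteq U$. By Lemmas 16 and 17, a sequence of pointers that starts in $C$ must leave $C$. Hence some member of $C$ leans on a member of $K$.

Call a chain of three or four distinct classes a *bridge* if its ends are in $K$ and its other terms are in $C$. The lean just found gives a bridge, with three terms if it is through a member of $K$ and four terms otherwise. Bridges have three properties.

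- Their edges are undirected. Otherwise R1 would carry an arrow along the bridge until it led from $C$ to $K$.
- Both ends have arrows to $Z$, by C$_4$ or C$_5$, because adding $Z$ at both ends gives a chain. In particular, $Y$ is not an end of any bridge.
- No bridge has three terms. For such a bridge $W,X,W'$, the triple $(X,Y,Z)\in\mathfrak N$ and N3 would give $Y\to Z$.

So there is a bridge $W,X,X',W'$. Let $(A,\ell)$ witness $(W,X,X')$, and let $(A',\ell')$ witness $(W',X',X)$. Coordinates below refer to $A$. By (O1), an open triple one of whose two edges belongs to the bridge is in $\mathfrak N$.

*The position of $W'$.* Apply Lemma 9 to $(W,X,X')$ and $W'$. In case (i), $W,X,X',W',W$ is a chain, so C$_4$ gives $X\to W$. In case (ii), $W',X',X,W'$ or $W',X',X,W,W'$ is a chain, so $X'\to W'$. Both are impossible, and hence $w'\ge w+\ell$. The axis cannot witness $(W,X,W')$, which would be a bridge with three terms. Therefore $w'\ge x+\ell>x'$, and

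$$w<x<x'<w'.$$

Let $p$ and $p'$ be the vertices of $[W,W']$ nearest to $X$ and $X'$. We have shown that they are distinct and occur in this order. Moreover, $A$ contains $[p,p']$ and one further edge of $[W,W']$ at each end. By symmetry, so does $A'$.

*The position of $Y$.* Apply Lemma 9 to $(W,X,X')$ and $Y$. In case (iii), $W,X,Y$ or $W,X,X',Y$ would be a bridge with end $Y$. So $y<w+\ell\le x'$. Hence the median $m$ of $W,Y,W'$ comes strictly before $p'$ on $[W,W']$. By symmetry it comes strictly after $p$. In particular, $m$ and its two neighbors on $[W,W']$ lie on both axes.

*The triple $(W,Y,W')$.* Since $y<w+\ell\le w'$, the axis $A$ witnesses this triple unless $[m,W']$ has at least $\ell$ edges on $A$. Likewise, $A'$ witnesses its reverse unless $[W,m]$ has at least $\ell'$ edges on $A'$. If both exceptions occur, Lemma 10 applies. So the triple is open in every case.

If it is in $\mathfrak N$, then $W\to Z\leftarrow W'$ and N1 give $Y\to Z$, a contradiction. Otherwise $W\to Y\leftarrow W'$, and $\{W,X,X',W',Y\}$ is a trap with exit $Y$ that is properly contained in $S$. By (M), $X\to Y$. This is an arrow from $C$ to $K$, contrary to Lemma 14. □

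For short dependencies, fewer rules are needed. The next theorem shows that both thresholds in Theorem 11 are exact.

**Theorem 19.** *(a) If $h<g$, then R1–R5 are complete for $\mathfrak M(\Delta,h)$.*

*(b) If $h=g$, then the 4-local rules R1–R5, C$_3$, C$_4$ and N1 are complete for $\mathfrak M(\Delta,h)$.*

*Proof.* Section 6.1 uses only R1–R5. So a failure again gives $S$, $Z$, $K$, $C$ and $Y$ as above. On any axis, the coordinates of two members of a flat clique differ by at most $h$.

(a) A witness needs two coordinates that differ by at least $g$. So no clique within a bucket carries an open triple of distinct classes, and a class can be held in such a clique only by an arrow. If $C\neq\emptyset$, the last member of $C$ has an arrow to $K$, contrary to Lemma 14. If $C=\emptyset$, take the last $V\in S$ with $V-Z$. It has a child in $S$, and this child has an arrow to $Z$. Then R2 gives $V\to Z$, a contradiction.

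(b) For every witnessed triple, the period is $g$ and the two end coordinates differ by exactly $g$. All other coordinates in the clique lie weakly between them. Thus every lean is through $T$, and the proofs of Lemmas 16 and 17 do not need N2.

The proof of Theorem 18 now excludes $C=\emptyset$ and produces a bridge $W,X,W'$ with three terms. Its edges are undirected. By C$_4$, the ends of every such bridge have arrows to $Z$, so $Y$ is not an end of one. Take a witness of $(W,X,W')$. If $y=w$ or $y=w'$, then $Y$ can replace that end, which is impossible. So $w<y<w'$, and $(W,Y,W')$ is open. If it is in $\mathfrak N$, N1 gives $Y\to Z$. If it is a collider, N1 gives $X\to Y$. Both are contradictions. □

## 7 SUMMARY AND DISCUSSION

Under path semantics, the orientation rules of Lee and Honavar (2016b) are complete for $\mathfrak M(\Delta,h)$ exactly when $h<g$. Sound rules on four attribute classes can be complete exactly when $h\le g$. Rules on five attribute classes always suffice, so the cycle rule is never needed beyond length five. Applying the rules of Theorem 18 to the pattern, after bivariate orientation and with the full set $\mathfrak N$, yields the completed partially-directed RCM. The extensibility search already computes that object in polynomial time, and we do not claim a faster method. What the rules add is a derivation of each compelled direction in steps of bounded size, with the best possible bound.

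Several questions remain. (i) Our example for N2 uses background knowledge. We do not know whether N2 can be omitted when one starts from the pattern, as Meek's fourth rule can for causal Bayesian networks. (ii) Theorem 18 assumes that $\mathfrak N$ is known in full. Lemma 9 relates the open triples of a clique to one another, which may help to avoid or cross-check independence tests. (iii) Theorem 8 may also help in counting and sampling the members of an equivalence class.

## References

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA.

Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*, 23.

Lee, S. and Honavar, V. (2015). Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. In *Proceedings of the UAI 2015 Workshop on Advances in Causal Inference*, pages 56–65.

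Lee, S. and Honavar, V. (2016a). On learning causal models from relational data. In *Proceedings of the Thirtieth AAAI Conference on Artificial Intelligence*.

Lee, S. and Honavar, V. (2016b). A characterization of Markov equivalence classes of relational causal models under path semantics. In *Proceedings of the Thirty-Second Conference on Uncertainty in Artificial Intelligence*.

Lee, S. and Honavar, V. (2019). Towards robust relational causal discovery. In *Proceedings of the Thirty-Fifth Conference on Uncertainty in Artificial Intelligence*. arXiv:1912.02390.

Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013). A sound and complete algorithm for learning causal models from relational data. In *Proceedings of the Twenty-Ninth Conference on Uncertainty in Artificial Intelligence*, pages 371–380.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 403–410.

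Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proceedings of the Thirty-Sixth Conference on Uncertainty in Artificial Intelligence*.

Serre, J.-P. (1980). *Trees*. Springer.

Stallings, J. R. (1983). Topology of finite graphs. *Inventiones Mathematicae*, 71:551–565.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pages 220–227.

Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896.
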